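# Bayesian Classifiers Generalize at Every Margin Above the Uninformative One

Claude

*Autonomous unpublished manuscript*

## Abstract

When each training error multiplies the likelihood of a hypothesis by $C<1$, the Bayes classifier of an uninformative prior has margin $\gamma=(1-C)/(1+C)$. Cristianini, Shawe-Taylor and Sykacek proved this and computed a larger margin $\theta$ for one family of benign priors. They deduced an effective VC dimension $\|a\|^2/\theta^2$, where $a$ is the posterior density. We remove both the assumption on the prior and the norm. For every prior and every data distribution, margin $\theta>\gamma$ on $\ell$ examples gives error at most $d/(\delta\ell)$ with confidence $1-\delta$, where $d=\theta/(\theta-\gamma)$. We also obtain bounds with logarithmic dependence on $1/\delta$, which reach the rate of a test set once $\theta\ge\gamma\ln\ell$. All the bounds allow margin violations. Examples show that the threshold $\gamma$, the dimension $d$ and the ratio $\ln\ell$ are optimal, the last two up to constant factors.

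## 1 Introduction

A Bayes classifier predicts by a vote in which each hypothesis is weighted by its posterior probability. Cristianini, Shawe-Taylor and Sykacek [4] explained its resistance to overfitting by regarding the vote as a hyperplane in a Hilbert space. They computed its margin for priors under which the training errors are independent, and inserted the result in a bound valid for all hyperplanes.

Bounds of that kind have since been improved substantially. Larsen and Schalburg found tight bounds for hyperplanes [12] and for votes over a finite class [13]. Høgsgaard [10] treated votes over VC classes, and Hanneke and Kontorovich [9] found the sharp bound for the support vector machine. Langford, Seeger and Megiddo [11] took account of the prior through the divergence of the posterior from it. Each of these results divides a measure of complexity by the squared margin.

A second approach dispenses with complexity and uses the insensitivity of the posterior to individual examples. It includes the analysis of averaged classifiers by Freund, Mansour and Schapire [7], distribution-dependent PAC-Bayes priors [3, 14], and uniform stability [1, 6, 2], whose sharp form is due to Nguyen-Cung and Nguyen [16]. The margin bounds obtained in this way contain an additive power of $\gamma/\theta$. They require $\theta$ to be a large multiple of $\gamma$, and for a fixed multiple they do not tend to zero with the sample size.

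We show that any fixed multiple greater than one suffices, whatever the prior. Suppose that at most $v$ of the $\ell$ training margins are below $\theta$. Our main result, Theorem 3.5, and its high confidence counterpart, Theorem 3.9, bound the error respectively by

$$\frac{\theta}{\theta-\gamma}\cdot\frac{1+v}{\delta(\ell+1)}
\qquad\text{and}\qquad
\frac{60}{(1-\theta)^{1/4}}\left(\frac{v+\ln(e/\delta)}{\ell}\right)^{(1-\gamma/\theta)^3}.$$

Neither contains a norm, a divergence or a VC dimension. For larger margins, Theorem 3.10 brings the coefficient of $v/\ell$ arbitrarily close to one. Section 4 gives the lower bounds.

## 2 Bayesian Learning Theory

Let $P$ be any prior on a parameter space $\Lambda$, indexing jointly measurable hypotheses $f_\lambda:X\to\{-1,1\}$. For an example $z=(x,y)$ put $u_z(\lambda)=yf_\lambda(x)$. The sample $S=(z_1,\dots,z_\ell)$ is drawn independently from an arbitrary distribution $\mathcal D$, and we abbreviate $u_{z_i}$ to $u_i$. We assume no relation between $P$ and $\mathcal D$.

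As in [4], a hypothesis with $r$ training errors has likelihood $C^r$, where $C=e^{-\sigma}\in(0,1)$. Both $P$ and $C$ are fixed before the sample is drawn, though they may depend on $\ell$. Throughout,

$$\gamma=\frac{1-C}{1+C}=\tanh(\sigma/2).$$

Since $(1-\gamma)/(1+\gamma)=C$, the posterior is

$$dQ_S\propto\prod_{i=1}^{\ell}(1+\gamma u_i)\,dP .$$

The Bayes classifier is the sign of $F_S(x)=\int f_\lambda(x)\,dQ_S(\lambda)$. Its margin at $z$ is $M_S(z)=yF_S(x)=\mathbb E_{Q_S}u_z$. Counting ties as errors, we write

$$\operatorname{er}(S)=\mathcal D\{z:M_S(z)\le0\},\qquad v_\theta(S)=\#\{i:M_S(z_i)<\theta\}.$$

Let $S^{-i}$ be the sample with $z_i$ deleted. As $(1+\gamma u_i)(1-\gamma u_i)$ is constant, deletion reweights the posterior by $1-\gamma u_i$. Hence

$$M_S(z)-M_{S^{-i}}(z)=\frac{\gamma\operatorname{Cov}_{Q_S}(u_i,u_z)}{1-\gamma M_S(z_i)}.\tag{1}$$

This reweighting is standard in Bayesian cross-validation [8].

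## 3 The Effective Dimension of Bayesian Classifiers

We begin by quoting two results for comparison. Our proofs use neither. The function $F_S(x)$ is the inner product in $L^2(P)$ of the unit vector $\lambda\mapsto f_\lambda(x)$ with $a=dQ_S/dP$. The first result collects Theorems 3.7 and 3.11 of [4] and the calculation that follows them. We state the assumption in the form used in their proof, where patterns with equally many errors are equally likely.

**Theorem 3.1** [4] *Suppose that each pattern of $r$ errors on the sample has prior probability $\rho^r/(1+\rho)^\ell$, where $0<\rho\le1$. Then all training margins equal $\theta=(1-\rho C)/(1+\rho C)$, and the effective VC dimension is bounded, up to a constant factor, by*

$$g(\rho,C)=\frac{\|a\|^2}{\theta^2}=\frac1{\theta^2}\left(1+\frac{\rho(1-C)^2}{(1+\rho C)^2}\right)^{\ell}.$$

The case $\rho=1$ is called the uninformative prior, and $\rho<1$ the benign prior. To prevent exponential growth of $g$, the choice $\sigma\approx2/\sqrt\ell$ is made in [4].

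**Theorem 3.2** [12] *There is a constant $c$ such that, for any distribution of labelled points in a Euclidean unit ball, the following holds with probability at least $1-\delta$. For every unit weight vector and every $\ell^{-1/2}\le\theta\le1$, if a fraction $R$ of the training margins are at most $\theta$, then the error is at most*

$$R+c\left(\sqrt{R\left(\frac{\ln(e/R)}{\theta^2\ell}+\frac{\ln(e/\delta)}{\ell}\right)}+\frac{\ln(e\theta^2\ell)}{\theta^2\ell}+\frac{\ln(e/\delta)}{\ell}\right).$$

For the Bayes classifier, $\theta$ must be replaced here by $\theta/\|a\|$, and $\|a\|\ge1$.

The stability approach gives a different bound. Replacing one example changes every margin by at most $\sigma$, so the ramp loss of width $\theta$ is $\sigma/\theta$-uniformly stable. The result of [16] then gives

$$\operatorname{er}(S)\le\frac{v_\theta(S)}{\ell}+O\left(\frac\sigma\theta\ln\frac e\delta+\sqrt{\frac{\ln(e/\delta)}{\ell}}\right).\tag{2}$$

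Neither approach exploits the fact, visible in (1), that the influence of one example on another is a covariance.

### 3.1 An Arbitrary Prior

The margin formula of Theorem 3.1 extends to all priors once $\rho$ is allowed to depend on the example.

**Lemma 3.3** *Let $\rho_i\in[0,\infty]$ be the odds that a hypothesis drawn from $Q_{S^{-i}}$ errs on $z_i$. Then*

$$M_S(z_i)=\frac{1-\rho_iC}{1+\rho_iC},$$

*with value $-1$ if $\rho_i=\infty$. In particular, $M_S(z_i)\le\gamma$ if and only if $M_{S^{-i}}(z_i)\le0$.*

**Proof:** Adding $z_i$ multiplies these odds by $C$, and odds $o$ correspond to the margin $(1-o)/(1+o)$. ■

Under the assumption of Theorem 3.1 the errors are independent, so every $\rho_i$ equals $\rho$. In general, $\gamma$ is the margin that an example produces by its own presence when the other examples leave its label undecided. This suggests measuring margins by their excess over $\gamma$.

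**Definition 3.4** *The* effective dimension *of the Bayes classifier on $S$ is*

$$d(S)=\min_{\gamma<\theta\le1}\ \frac{\theta}{\theta-\gamma}\bigl(1+v_\theta(S)\bigr).$$

The minimum is attained, at a training margin or at $1$. If all training margins are at least $\theta>\gamma$, then $d(S)\le\theta/(\theta-\gamma)$. We can now state the main result.

**Theorem 3.5** *For every prior, every distribution, every $C\in(0,1)$ and every $t>0$,*

$$\mathbb E\bigl[\operatorname{er}(S)\,\mathbf 1\{d(S)\le t\}\bigr]\le\frac{t}{\ell+1}.$$

*Consequently, the probability that $d(S)\le t$ and $\operatorname{er}(S)>t/(\delta(\ell+1))$ is at most $\delta$.*

**Proof:** Fix a sample $Z$ of size $\ell+1$, and put

$$M_j=M_Z(z_j),\qquad G_{ij}=M_{Z^{-i}}(z_j),\qquad J=\{i:G_{ii}\le0,\ d(Z^{-i})\le t\}.$$

When $Z$ is random, exchangeability shows that the expectation in the theorem equals $\mathbb E|J|/(\ell+1)$. It therefore suffices to prove $|J|\le t$, and we may assume that $J$ is nonempty.

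For $i\in J$ let $\theta_i$ attain the minimum defining $d(Z^{-i})$, and let $V_i=\{j:G_{ij}<\theta_i\}$. This set consists of $i$ and the margin violations of $Z^{-i}$, so

$$|V_i|\,\frac{\theta_i}{\theta_i-\gamma}\le t.\tag{3}$$

By Lemma 3.3, $M_j\le\gamma$ for all $j\in J$. If $M_i=-1$ for some $i\in J$, then deleting $z_i$ leaves the posterior unchanged. In that case $J\subseteq V_i$, and (3) finishes the proof. Otherwise (1) gives

$$\Delta_j:=M_j-G_{jj}=\frac{\gamma(1-M_j^2)}{1-\gamma M_j}>0\qquad(j\in J).$$

We bound $M_j-G_{ij}$, for $i,j\in J$, in two ways. Deleting $z_i$ multiplies each likelihood by $1$ or $1/C$. The odds of an error on $z_j$ therefore grow by a factor of at most $1/C$, with equality when $i=j$. Thus $G_{ij}\ge G_{jj}$, that is,

$$M_j-G_{ij}\le\Delta_j.\tag{4}$$

Next, for $-1\le M\le\gamma<\theta\le1$ we have

$$(\theta-M)(1-\gamma M)-(\theta-\gamma)(1-M^2)=(\gamma-M)(1-\theta M)\ge0 .$$

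For $j\in J\setminus V_i$ this yields

$$M_j-G_{ij}\le-(\theta_i-M_j)\le-\frac{\theta_i-\gamma}{\gamma}\,\Delta_j.\tag{5}$$

By (1), inequality (5) says that $u_i$ and $u_j$ are negatively correlated. As in Plotkin's bound for codes [17], a variance limits how often this can happen. The variance of $\sum_{j\in J}u_j/\Delta_j$ under $Q_Z$ is nonnegative, so some $i\in J$ satisfies

$$\sum_{j\in J}\frac{\operatorname{Cov}_{Q_Z}(u_i,u_j)}{\Delta_j}\ge0 .$$

For this $i$, equations (1), (4) and (5) give

$$0\le\sum_{j\in J}\frac{M_j-G_{ij}}{\Delta_j}
\le|J\cap V_i|-|J\setminus V_i|\,\frac{\theta_i-\gamma}{\gamma}
\le\frac{\theta_i|V_i|-(\theta_i-\gamma)|J|}{\gamma}.$$

Hence $|J|\le t$ by (3). The last assertion follows from Markov's inequality. ■

The value of $t$ need not be known in advance. Apply the theorem with $t=2^j$ and failure probability $\delta/(j(j+1))$ for each $j\ge1$. With probability at least $1-\delta$ we obtain

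$$\operatorname{er}(S)\le\frac{2d(S)\log_2^2(4d(S))}{\delta(\ell+1)}.$$

We now return to benign priors, without requiring independence of the errors.

**Corollary 3.6** *If $\rho_i\le\rho<1$ for all but $v$ of the examples, then*

$$d(S)\le(1+v)\left(1+\frac{\sinh\sigma}{1-\rho}\right).$$

*The benign prior of Theorem 3.1 satisfies this with $v=0$.*

**Proof:** Take $\theta=(1-\rho C)/(1+\rho C)$. Lemma 3.3 gives $v_\theta(S)\le v$, and

$$\frac{\theta}{\theta-\gamma}=\frac{(1+C)(1-\rho C)}{2C(1-\rho)}=\frac{1+C}{2}+\frac{\sinh\sigma}{1-\rho}.\qquad■$$

For fixed $\rho<1$ and $C$, the dimension $g(\rho,C)$ is exponential in $\ell$, whereas $d(S)$ is bounded. The regime studied in [4] is $\sigma=2/\sqrt\ell$ and $\rho=1-c/\sqrt\ell$. There

$$g(\rho,C)\sim\frac{4e\ell}{(2+c)^2},\qquad\text{while}\qquad d(S)\le1+\frac2c+o(1).$$

At fixed confidence, Theorem 3.5 therefore gives error $O(1/\ell)$ in a regime where neither Theorem 3.2 nor (2) tends to zero. For this $\sigma$, those bounds tend to zero only if $1-\rho\gg\ell^{-1/2}$. Ours does so as soon as $1-\rho\gg\ell^{-3/2}$.

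### 3.2 Towards High Confidence

To improve the dependence on $\delta$ we bound higher moments of the error, by deleting several examples at once. Hanneke and Kontorovich [9] use this reduction for the support vector machine, and count the deletion sets by an entropy argument. Their count depends on a bound for the norm of the separator, which we do not have.

We will instead identify the deleted examples from the votes of a committee sampled from the posterior, a device taken from [18, 11]. To describe the committee cheaply, we first reveal a random fraction of the deleted examples and build a reference measure from them. Reference measures built from a random subsample also occur in [15]. Here the revealed examples enter with reversed labels, weighted so as to cancel the unrevealed ones on average.

Fix $\gamma<\theta<1$, and set

$$p=\gamma/\theta,\qquad\bar p=1-p.$$

For $m\in[-1,1]$ let $U,U_1,U_2,\dots$ be independent signs of mean $m$, with expectation denoted by $\mathbb E_m$. For an integer $k\ge0$ and a real $L>0$ define

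$$K(m)=\mathbb E_m\bigl[-\bar p\ln(1+\gamma U)-p\ln(1-\bar p\theta U)\bigr],\qquad \Xi=-\sum_{j=1}^k\ln(1+\theta U_j),$$

$$\Psi(k,L)=\sup_{-1\le m\le0}\Bigl\{kK(m)+\bar p\,\mathbb E_m(L-\Xi)_+\Bigr\}.$$

**Lemma 3.7** *Let $q\ge1$ and $v\ge0$ be integers, and put $n=\ell+q$ and $s=(v+q)/n$. For every prior, every distribution and all $k$ and $L$,*

$$\Bigl(\mathbb E\bigl[\operatorname{er}(S)^q\,\mathbf 1\{v_\theta(S)\le v\}\bigr]\Bigr)^{1/q}\le\frac n\ell\,(s+e^{-L})^{\bar p}\,e^{\Psi(k,L)}.$$

**Proof:** Fix $n$ examples. Hypotheses matter only through their signs on these examples, so we may regard $\Lambda$ as finite. For an ordered tuple $B=(i_1,\dots,i_q)$ of distinct indices, let $Q_B$ be the posterior given the other $\ell$ examples. Let $\mathcal B$ be the set of tuples for which $Q_B$ has nonpositive margin at every deleted example, and margin below $\theta$ at no more than $v$ retained examples.

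When the $n$ examples are random, the expectation in the lemma is the probability that $(\ell+1,\dots,n)\in\mathcal B$. By exchangeability this equals $\mathbb E|\mathcal B|\,\ell!/n!$, which is at most $\mathbb E|\mathcal B|/\ell^q$. It is thus enough to show, for fixed examples and nonempty $\mathcal B$, that

$$\ln|\mathcal B|\le q\bigl(\ln n+\bar p\ln(s+e^{-L})+\Psi(k,L)\bigr).\tag{6}$$

Draw $B$ uniformly from $\mathcal B$. Given $B$, draw a committee $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_k)$ independently from $Q_B$. Independently of both, form $T\subseteq\{1,\dots,q\}$ by including each position independently with probability $p$. Put

$$Y=(T,(i_j)_{j\in T}),\qquad m_j=\mathbb E_{Q_B}u_{i_j}\le0.$$

Writing $H$ for entropy and $I$ for mutual information, the chain rule gives

$$\ln|\mathcal B|=I(B;Y)+I(B;\boldsymbol\lambda\mid Y)+H(B\mid Y,\boldsymbol\lambda).$$

We bound the three terms in turn.

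*The revealed indices.* Since $T$ is independent of $B$,

$$I(B;Y)\le H\bigl((i_j)_{j\in T}\mid T\bigr)\le pq\ln n.\tag{7}$$

*The committee.* Let $B_T=\{i_j:j\in T\}$. Define a probability measure that depends only on $Y$ by

$$dR_Y\propto\prod_{i\le n,\ i\notin B_T}(1+\gamma u_i)\prod_{i\in B_T}(1-\bar p\theta u_i)\,dP .$$

Then $dR_Y/dQ_B=W/\mathbb E_{Q_B}W$, where

$$W=\prod_{j\notin T}(1+\gamma u_{i_j})\prod_{j\in T}(1-\bar p\theta u_{i_j}).$$

It follows that

$$\mathrm{KL}(Q_B\|R_Y)=\ln\mathbb E_{Q_B}W-\mathbb E_{Q_B}\ln W.$$

Because $\gamma=p\theta$, we have $\bar p(1+\gamma u)+p(1-\bar p\theta u)=1$ for both signs $u$. Hence $\mathbb E_TW=1$ for every $B$ and every hypothesis. Now average the last display over $T$. Its first term has nonpositive mean by Jensen's inequality, and its second contributes $\sum_jK(m_j)$.

Mutual information is at most the mean divergence to any reference law. Using $R_Y^{\otimes k}$ as that law, conditionally on $Y$, we obtain

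$$I(B;\boldsymbol\lambda\mid Y)\le k\,\mathbb E\,\mathrm{KL}(Q_B\|R_Y)\le\mathbb E\sum_{j=1}^qkK(m_j).\tag{8}$$

*The remaining indices.* For $i\le n$ put

$$\Xi_i=-\sum_{r=1}^k\ln\bigl(1+\theta u_i(\lambda_r)\bigr),\qquad\omega_i=\min\{1,e^{\Xi_i-L}\},\qquad\Omega=\sum_{i\le n}\omega_i .$$

If the margin of $Q_B$ at $z_i$ is $m\ge\theta$, then

$$\mathbb E[e^{\Xi_i}\mid B]=\left(\frac{1-\theta m}{1-\theta^2}\right)^k\le1 .$$

At most $v+q$ indices have smaller margin, so $\mathbb E\Omega\le n(s+e^{-L})$.

Conditional entropy is at most the cross-entropy of any guessing distribution. Guess each unrevealed index independently, with probabilities $\omega_i/\Omega$. As $T$ is independent of $(B,\boldsymbol\lambda)$, Jensen's inequality gives

$$\begin{aligned}H(B\mid Y,\boldsymbol\lambda)&\le\bar p\,\mathbb E\sum_{j=1}^q\ln\frac{\Omega}{\omega_{i_j}}\\
&\le\bar pq\ln\bigl(n(s+e^{-L})\bigr)+\mathbb E\sum_{j=1}^q\bar p\,\mathbb E_{m_j}(L-\Xi)_+ .\end{aligned}\tag{9}$$

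Adding (7), (8) and (9) proves (6). ■

It remains to choose the size of the committee.

**Lemma 3.8** *(a) For every $L>0$ there is a $k$ such that*

$$e^{\Psi(k,L)}\le5(1-\theta)^{-1/4}\,e^{(\bar p-\bar p^3)L}.$$

*(b) If $\theta\le1/2$, $p\le1/2$ and $L\ge\ln2$, there is a $k$ such that $\Psi(k,L)\le9pL+e^{-L}$.*

**Proof:** Write

$$\varphi(t)=-\tfrac12\ln(1-t^2),\qquad\eta=\operatorname{artanh}\theta,\qquad h=\varphi(\theta)=\ln\cosh\eta,\qquad b=\eta^2/h .$$

Then $h\le\eta\le b\le2+\eta$. The last inequality is $\ln\cosh\eta\ge\eta^2/(2+\eta)$. Both sides vanish at zero, and their derivatives are in the required order because $2e^{2\eta}+2\ge(2+\eta)^2$.

For a sign $U$ we have $-\ln(1+tU)=\varphi(t)-U\operatorname{artanh}t$. Therefore

$$K(m)=K_0+m\bigl(p\operatorname{artanh}(\bar p\theta)-\bar p\operatorname{artanh}(p\theta)\bigr),\qquad K_0=\bar p\varphi(p\theta)+p\varphi(\bar p\theta).$$

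We collect four facts, valid for $-1\le m\le0$.

1. $K_0\le p\bar ph$ and $K_0\le1/e$. The first holds because $\varphi(t)/t^2$ is increasing. For the second, $\bar p\varphi(p\theta)\le\frac12\bar p\ln(1/\bar p)\le1/(2e)$, and the other term is symmetric.

2. $K(m)\le(1-m)K_0$. Indeed, $K(m)=(1-m)K_0+mK(1)$, and $K(1)\ge0$ by concavity of the logarithm. If $p\le1/2$, then moreover $K(m)\le K_0$, because $\operatorname{artanh}(t)/t$ is increasing.

3. $\mathbb E_m\Xi=k(h-m\eta)\ge(1-m)kh$, and the variance of $\Xi$ is at most $k\eta^2$.

4. For $\Delta>0$ and either choice of sign, $\mathbb E_m\bigl(\pm(\Xi-\mathbb E_m\Xi)-\Delta\bigr)_+\le k\eta^2/(4\Delta)$. This follows from $(t-\Delta)_+\le t^2/(4\Delta)$.

To prove (a), suppose first that $p\le1/2$, and take $k=\lceil(1+\bar p)L/h\rceil$. Facts 1 and 2 give

$$kK(m)\le(1+\bar p)p\bar pL+1/e=(\bar p-\bar p^3)L+1/e .$$

Facts 3 and 4, with $\Delta=kh-L\ge\bar pkh/2$, give $\bar p\,\mathbb E_m(L-\Xi)_+\le b/2$.

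Suppose next that $p>1/2$, and take $k=\lfloor L/(2h)\rfloor$. Put $w=(1-m)kh$, so that $kh\le w\le L$, and let

$$\Delta=L-w+\bar p(w-kh)\ge\bar p(L-kh)\ge\bar pL/2 .$$

Facts 1 and 2 give $kK(m)\le p\bar pw$. By Fact 3, $L-\mathbb E_m\Xi\le\Delta$, and so

$$\mathbb E_m(L-\Xi)_+\le\mathbb E_m(\Delta+\mathbb E_m\Xi-\Xi)_+=\Delta+\mathbb E_m(\Xi-\mathbb E_m\Xi-\Delta)_+ .$$

Fact 4 now yields

$$kK(m)+\bar p\,\mathbb E_m(L-\Xi)_+\le p\bar pw+\bar p\Delta+\frac{k\eta^2}{2L}\le\bar pL-\bar p^2kh+\frac b4 .$$

Since $kh\ge L/2-h$ and $\bar p<1/2$, we have $\bar p^2kh\ge\bar p^3L-b/4$.

In both cases, therefore, $\Psi(k,L)\le(\bar p-\bar p^3)L+1/e+b/2$. Part (a) follows because

$$e^{1/e+b/2}\le e^{1+1/e}\left(\frac{1+\theta}{1-\theta}\right)^{1/4}\le5(1-\theta)^{-1/4}.$$

For (b), take $k=\lceil12L/\theta^2\rceil$. As $h\le2\theta^2/3$, Facts 1 and 2 give $kK(m)\le8pL+p/6\le9pL$. For $m\le0$ we also have

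$$\mathbb E_m\sqrt{1+\theta U}\le\tfrac12\bigl(\sqrt{1+\theta}+\sqrt{1-\theta}\bigr)\le e^{-\theta^2/8}.$$

Using $t_+\le e^{t/2}$, we conclude that $\mathbb E_m(L-\Xi)_+\le e^{L/2-k\theta^2/8}\le e^{-L}$. ■

### 3.3 The Effect of a Larger Margin

We now obtain a bound in which the ratio $\gamma/\theta$ enters only through the exponent. That exponent is positive for every $\theta>\gamma$.

**Theorem 3.9** *Fix $\gamma<\theta<1$ and $\delta\in(0,1)$. For every prior and every distribution, with probability at least $1-\delta$,*

$$\operatorname{er}(S)\le\frac{60}{(1-\theta)^{1/4}}\left(\frac{v_\theta(S)+\ln(e/\delta)}{\ell}\right)^{(1-\gamma/\theta)^3}.$$

**Proof:** Consider the event $v_\theta(S)=v$, and put $r=(v+\ln(e/\delta))/\ell$. The claim is trivial if $r\ge1/60$. Otherwise take $q=v+\lceil\ln(2/\delta)\rceil$. Then $v+q\le2r\ell$, so in Lemma 3.7 we have $s\le2r<1$ and $n/\ell\le31/30$.

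Choose $L=\ln(1/s)$, and choose $k$ by Lemma 3.8(a). The right hand side of Lemma 3.7 is at most

$$\frac{31}{30}\,(2s)^{\bar p}\cdot5(1-\theta)^{-1/4}s^{\bar p^3-\bar p}\le21(1-\theta)^{-1/4}r^{\bar p^3}.$$

Since $21e<60$, Markov's inequality shows that the probability that $v_\theta(S)=v$ and the claim fails is at most $e^{-q}\le\delta e^{-v}/2$. These probabilities sum to less than $\delta$. ■

For comparison with earlier work it is useful to remove the exponent. If $r\le1$ and $r'=\max\{r,e^{-1/p}\}$, then $r^{\bar p^3}\le(r')^{1-3p}\le e^3r'$. Hence, for $\gamma<\theta\le1/2$, with probability at least $1-\delta$,

$$\operatorname{er}(S)=O\left(\frac{v_\theta(S)+\ln(e/\delta)}{\ell}+e^{-\theta/\gamma}\right).\tag{10}$$

The corresponding additive term in (2) is at least of order $\gamma/\theta$. In Theorem 3.2 it is at least of order $(\gamma/\theta)^2$ whenever $\sigma\le2/\sqrt\ell$, however small the norm of the posterior. In (10) it is exponentially small, and it can be dropped once $\theta\ge\gamma\ln\ell$.

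With a slightly larger margin the constant multiplying $v_\theta(S)/\ell$ approaches one, as it would for an independent test set.

**Theorem 3.10** *Fix $\epsilon\in(0,1]$, $\delta\in(0,1)$ and $\theta$ with*

$$\frac{9\gamma}{\epsilon}\ln\frac{2\ell}{\epsilon}\le\theta\le\frac12 .$$

*For every prior and every distribution, with probability at least $1-\delta$,*

$$\operatorname{er}(S)\le e^{6\epsilon}\left(\frac{v_\theta(S)}{\ell}+\frac{\ln\bigl(3/(\epsilon^2\delta)\bigr)}{\epsilon\ell}\right).$$

**Proof:** Put $L=\ln(2\ell/\epsilon)$ and $\Gamma=\ln(3/(\epsilon^2\delta))\ge1$. Then $pL\le\epsilon/9$, so $p<1/2$, and Lemma 3.8(b) supplies a $k$ with $\Psi(k,L)\le2\epsilon$.

Given $v$, take $q=\lceil\epsilon v+\Gamma/\epsilon\rceil$. Since $s\ge1/(2\ell)$, we have $e^{-L}\le\epsilon s$, and therefore

$$(s+e^{-L})^{\bar p}\le(s+e^{-L})e^{pL}\le se^{2\epsilon}.$$

Also $v+q\le(1+\epsilon)(v+\Gamma/\epsilon)$. The right hand side of Lemma 3.7 is thus at most $e^{5\epsilon}(v+\Gamma/\epsilon)/\ell$.

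By Markov's inequality, the probability that $v_\theta(S)=v$ and the claim fails is at most $e^{-\epsilon q}\le e^{-\Gamma-\epsilon^2v}$. The sum over $v$ is at most $2e^{-\Gamma}/\epsilon^2<\delta$. ■

## 4 Examples

In this section we test the sharpness of the bounds. In every example the input space is finite and all labels are $+1$, so a hypothesis is a vector of signs $u=(u_x)$. We write $n_x$ for the number of occurrences of $x$ in the sample, and $\beta=\sigma/2$.

### 4.1 The threshold

Under the uniform prior on all sign vectors, the margin at $x$ is $\tanh(\beta n_x)$. Take $N$ equally likely inputs. Every training margin is at least $\gamma$, yet $\operatorname{er}(S)\ge1-\ell/N$. Breaking ties at random would only halve this error. Thus, for every $C$, a margin of $\gamma$ alone gives no guarantee.

The same prior separates our bounds from the Hilbert space analysis in a case where the labels must be learnt from the data. Take $N=\lfloor\ell/(16\ln\ell)\rfloor$ and $\sigma=2/\sqrt\ell$. By Chernoff's bound, with probability at least $1-1/\ell$ every input occurs at least $8\ln\ell$ times. For large $\ell$ the minimum margin $\theta$ then exceeds $\gamma\ln\ell$, and (10) gives error $O(\ln(e/\delta)/\ell)$. On the other hand the $N$ feature vectors are orthonormal, so $\|a\|^2/\theta^2\ge N$, which is of order $\ell/\ln\ell$.

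### 4.2 The effective dimension

The next example shows that the factor $\theta/(\theta-\gamma)$ is necessary. Its input distribution is of the kind used in the classical VC lower bound [5].

**Theorem 4.1** *There is a constant $c_0>0$ with the following property. Let $N\ge2$ be even, $\ell\ge N$ and $\beta\le c_0N^{-3}$. There are a prior and a distribution for which, with probability at least $1/2$, all training margins are at least $\gamma(1+1/(2N))$ and*

$$d(S)\le2N+1,\qquad\operatorname{er}(S)\ge\frac{N-1}{8\ell}.$$

**Proof:** Give each of the inputs $1,\dots,N-1$ probability $1/(4\ell)$, and give the remaining probability to the input $0$.

Let $\mu_0$ be uniform on the sign vectors with zero sum. Its coordinates have mean zero and pairwise covariance $-1/(N-1)$. Under $\mu_1$, let $u_0=1$ and let the other coordinates be independent with mean $-1/(12N^2)$. Define

$$\mu=(1-3N\beta)\mu_0+3N\beta\mu_1,\qquad P(u)\propto\mu(u)e^{-\beta\ell u_0}.$$

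The posterior is proportional to $\mu(u)e^{\beta V(u)}$, where $V=\sum_{x\ge1}n_x(u_x-u_0)$.

By Markov's inequality, $\sum_{x\ge1}n_x\le(N-1)/2$ with probability at least $1/2$. On this event $|V|\le N$, and expanding the exponential gives

$$F_S(x)=3N\beta\,\mathbb E_{\mu_1}u_x+\beta\,\mathbb E_{\mu_0}[u_xV]+O(N^2\beta^2),$$

with an absolute implied constant. For small enough $c_0$ the remainder is at most $\beta/(5N)$ in absolute value. The main term is at least $5N\beta/2$ for $x=0$, and for $x\ge1$ it equals

$$\beta\left(\frac{N}{N-1}\,n_x-\frac1{4N}\right).$$

Every observed input therefore has margin at least $\beta(1+1/(2N))\ge\gamma(1+1/(2N))$, which gives $d(S)\le2N+1$. At least $(N-1)/2$ of the inputs $x\ge1$ are unobserved, and each of them has strictly negative margin. ■

Taking $N=\ell$, for even $\ell$, shows that a relative excess $(\theta-\gamma)/\gamma$ of order $1/\ell$ is compatible with constant error. By Theorem 3.5, any relative excess of larger order forces the error to zero.

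### 4.3 The confidence

**Theorem 4.2** *Let $k=k(\ell)\ge1$ be an integer with $k=o(\ln\ell)$. Put $w=\frac13\ln\ell$ and $A=(ew/k)^k$. For all large $\ell$ and every $C$, there are a prior and a distribution for which, with probability greater than $1/(5A)$, all training margins are at least $\tanh((k+1)\beta)$ and $\operatorname{er}(S)\ge w/\ell$.*

**Proof:** Note that $\ln A=o(w)$. Let $N=\lfloor e^w/(2A)\rfloor$, which tends to infinity and is at most $\ell^{1/3}$. Give each of the inputs $1,\dots,N$ probability $w/\ell$, give the remainder to $0$, and use the uniform prior.

For $x\ge1$, let $E_x$ be the event that $n_x=0$ while every other input occurs more than $k$ times. These events are disjoint, and each implies the conclusion.

The probability that $n_x=0$ is $(1-o(1))e^{-w}$. Conditionally on this, each of the other $N$ counts is binomial with mean at least $w$. By Chernoff's bound, such a count is at most $k$ with probability at most $Ae^{-w}$. A union bound shows that $E_x$ has conditional probability at least $1/2$. The total probability is therefore at least

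$$(1-o(1))\frac{Ne^{-w}}2=\frac{1-o(1)}{4A}.\qquad■$$

Set $\delta=1/(5A)$. With $k=1$ the example has $d(S)\le2/(1-\gamma^2)$ and error at least $1/(5e\delta\ell)$. Hence the factor $1/\delta$ in Theorem 3.5 cannot be replaced by any function of $\delta$ of smaller order.

Next suppose that $\theta\le1/2$ and $\theta/\gamma=o(\ln\ell)$, and take $k=\lceil2\theta/\gamma\rceil$. The margins in the example are at least $\tanh(2\theta)\ge\theta$, while $\ln(e/\delta)=o(w)$. The error is therefore not $O(\ln(e/\delta)/\ell)$. Together with (10), this shows that $\ln\ell$ is the exact order of the ratio $\theta/\gamma$ at which the test set rate holds for all priors and all confidence levels.

## 5 Conclusions

The margin computed in [4] for the uninformative prior is the exact threshold for generalization guarantees that hold for all priors. Above it, the effective dimension $\|a\|^2/\theta^2$ can be replaced, at fixed confidence, by $\theta/(\theta-\gamma)$. At a logarithmic multiple of the threshold, the training margins bound the error at the same rate as an independent test set.

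The results concern the exact posterior with $C$ fixed in advance. They say nothing about margins at or below $\gamma$, where a bound must use further information about the prior. Norm or divergence bounds can also be stronger when the prior is concentrated and $\gamma/\theta$ is not small. The lower bound of Theorem 4.1 is proved only for small $\sigma$.

We have not shown that the exponent in Theorem 3.9 is optimal. In particular, it remains open whether every fixed ratio $\theta/\gamma>1$ gives error $\operatorname{polylog}(\ell/\delta)/\ell$.
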